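# A Short Proof of Logarithmic Regret for Linear Markov Decision Processes with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the gap-dependent regret of DW-LSVI-UCB, the algorithm of Zhao et al. (2025) for linear Markov decision processes (MDPs) with adversarially corrupted rewards. We give a short proof of their main theorem, including its lower-order terms and its powers of $\log(K/\delta)$. The main step is a pointwise recursion for one function, which combines the error of the optimistic value with the distance between the optimistic and pessimistic values. This recursion removes the need to sum the estimated variances. The proof also needs no peeling over gaps, no law of total variance, and no accuracy guarantee for the empirical variance. The resulting bound is slightly stronger: the corruption term improves from $\widetilde O(CdH^2)$ to $\widetilde O(CdH)$, and the power of $\log(K/\delta)$ in the leading term drops from $2$ to $4/3$.

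## 1 Introduction

Linear MDPs (Jin et al. 2020) are a basic model of reinforcement learning (RL) in large state spaces. When every sub-optimal action has gap at least $\mathrm{gap}_{\min}>0$, they can be learned with regret logarithmic in the number of episodes $K$ (He, Zhou, and Gu 2021). Zhao et al. (2025) extend this to rewards corrupted by an adaptive adversary with budget $C$. In dimension $d$ and horizon $H$, their algorithm DW-LSVI-UCB has regret $\widetilde O(d^2H^4\log^2(K/\delta)/\mathrm{gap}_{\min}+CdH^2)$, up to lower-order terms.

The analysis is difficult because it is circular. The bonuses depend on estimated variances, these depend on the distance between the optimistic and pessimistic values, and that distance depends on the bonuses. Existing proofs resolve this after summing over episodes. Zhao et al. (2025) validate a variance estimator and split the gaps into dyadic intervals. For every step and interval, they then sum bonuses and variances over the corresponding episodes and solve an implicit inequality for the number of those episodes. Zhang, Zheng, and Xue (2026), who study known rewards, work instead with the trajectory suffixes that begin at the first sub-optimal action. They bound the bonuses, the value errors and the variances summed over these random suffixes, and close the loop by self-bounding.

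We resolve the circularity at a single state, before taking any sum. For a suitable constant $\rho$, the function
$$Z=(\hat V-V^\pi)+\rho(\hat V-\check V)$$
satisfies a one-step recursion whose increments are linear in the usual elliptical potentials (Lemma 4.5). Clipping the increments and summing the potentials then gives the theorem. We prove all the required confidence bounds as well. Apart from textbook facts, the only result we import is the self-normalized inequality of Abbasi-Yadkori, Pál, and Szepesvári (2011).

### 1.1 Additional Related Works

**RL with Function Approximation.** DW-LSVI-UCB builds on LSVI-UCB++ (He et al. 2023). From that work we take the splitting $\hat V=V^*+(\hat V-V^*)$, together with the use of monotonicity and rare updates to control the second part. The covering argument comes from Jin et al. (2020), and we add one step of classical chaining. Q. Zhao et al. (2026) also arrange the confidence bounds as a deterministic induction on one event. Absorbing an error into a factor $1+1/H$ goes back to Azar, Osband, and Munos (2017).

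**Gap-dependent Regret.** The last step of Lemma 4.5 is the half-clipping argument of Simchowitz and Jamieson (2019); see also Dann et al. (2021). Lemma 4.6 is a variant of the subsequence potential bounds of He, Zhou, and Gu (2021) and Kim, Yang, and Jun (2022). Zhang, Zheng, and Xue (2026) obtain expected regret $O((d^2H^3/\mathrm{gap}_{\min}+d^6H^5)\log^3(1+dHK))$ for a version of LSVI-UCB++ with different weights. That result has a better power of $H$, but it does not imply the theorem considered here.

**Corruptions and Concentration.** The reward weights and the argument of Lemma 4.1 are due to He et al. (2022). Lemma 4.2 uses the recursion of Dani, Hayes, and Kakade (2008) under the increment condition of Zhou and Gu (2022). For general self-normalized Bernstein inequalities, see Ziemann (2025) and Akhavan et al. (2025).

## 2 Preliminaries

We consider an episodic MDP with a measurable state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$, mean rewards $r_h\in[-1,1]$ and transition kernels $\mathbb P_h$. We write $V_h^\pi$ for the value of a policy $\pi$ and $V_h^*,Q_h^*$ for the optimal values. All of them vanish at step $H+1$. In episode $k$ the learner follows a policy $\pi_k$ and visits the pairs $(s_{k,h},a_{k,h})$. Its regret is
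$$\mathrm{Reg}_K=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}).$$

**Definition 2.1.** *The minimal sub-optimality gap $\Delta=\mathrm{gap}_{\min}$ is the infimum of the positive values of $V_h^*(s)-Q_h^*(s,a)$.*

We assume that a sub-optimal action exists and that $\Delta>0$. Then $\Delta\le2H$.

**Definition 2.2.** *The MDP is linear if $r_h=\langle\phi,\theta_h\rangle$ and $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ for a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown vectors $\theta_h$ and unknown vector measures $\mu_h$. We require $\|\phi\|_2\le1$, $\|\theta_h\|_2\le1$ and $\|\mu_h(\mathcal S)\|_2\le\sqrt d$.*

The last condition has its usual meaning: $\mu_hf=\int f\,d\mu_h$ satisfies $\|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty$.

**Corruptions over Reward Functions.** The observed reward is $\tilde r_{k,h}=r_h(s_{k,h},a_{k,h})+\varepsilon_{k,h}+c_{k,h}$. The noise $\varepsilon_{k,h}$ is conditionally $1$-sub-Gaussian. The adversary picks $c_{k,h}$ knowing the history, the action and the noise, subject to $\sum_k|c_{k,h}|\le C$ for each $h$.

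**Additional Notations.** Let $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$, $\mathbb P_hf=\langle\phi,\mu_hf\rangle$ and $(x)_+=\max\{x,0\}$. We write $[x]_I$ for truncation to an interval $I$, and $\log_+x=\max\{1,\log x\}$.

## 3 Algorithm

This section recalls DW-LSVI-UCB with the prescribed regularizers $\lambda^P=H^{-2}$ and $\lambda^r=1$. We abbreviate the radii $\beta^P,\hat\beta^P,\tilde\beta^P$ to $\beta,\hat\beta,\tilde\beta$. The widths and weights of episode $k$ are viewed as functions on $\mathcal S\times\mathcal A$, determined by the first $k-1$ episodes. When attached to a sample, they are evaluated at the visited pair.

### 3.1 Transition Parameter Learning

**Weighted Regression.** The transition estimate is given by
$$\Sigma^P_{k,h}=H^{-2}I+\sum_{i<k}\hat\sigma_{i,h}^{-2}\phi_{i,h}\phi_{i,h}^\top,\qquad \hat\mu_{k,h}f=(\Sigma^P_{k,h})^{-1}\sum_{i<k}\hat\sigma_{i,h}^{-2}\phi_{i,h}f(s_{i,h+1}).$$
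Let $\hat{\mathbb P}_{k,h}f=\langle\phi,\hat\mu_{k,h}f\rangle$ and $u_{k,h}=\|\phi\|_{(\Sigma^P_{k,h})^{-1}}$.

**Variance Estimates.** Let $W_{k,h}=\hat V_{k,h}-\check V_{k,h}$ be the difference between the optimistic and pessimistic values defined below. The weights are
$$\begin{aligned}
\hat\sigma_{k,h}^2&=\max\big\{\hat{\mathbb V}_{k,h}+E_{k,h}+D_{k,h}+H,\ H^2,\ 4d^6H^4u_{k,h}\big\},\\
D_{k,h}&=d^3H^2\min\big\{4(\hat{\mathbb P}_{k,h}W_{k,h+1}+2\hat\beta u_{k,h}),\ H\big\},\\
E_{k,h}&=\min\{\tilde\beta u_{k,h},H^2\}+\min\{2H\hat\beta u_{k,h},H^2\}.
\end{aligned}$$
Here $\hat{\mathbb V}_{k,h}=[\hat{\mathbb P}_{k,h}\hat V_{k,h+1}^2]_{[0,H^2]}-[\hat{\mathbb P}_{k,h}\hat V_{k,h+1}]_{[-H,H]}^2$ is the empirical variance, truncated as in LSVI-UCB++. The only property of $\hat{\mathbb V}$ and $E$ that we use is $-H^2\le\hat{\mathbb V}+E+H\le4H^2$. It gives
$$\max\{H^2,\ D_{k,h}/2,\ 4d^6H^4u_{k,h}\}\ \le\ \hat\sigma_{k,h}^2\ \le\ 4H^2+(D_{k,h})_++4d^6H^4u_{k,h}.\tag{1}$$

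### 3.2 Reward Parameter Learning

The reward estimate is $\hat r_{k,h}=\langle\phi,\hat\theta_{k,h}\rangle$, where
$$\Sigma^r_{k,h}=I+\sum_{i<k}w_{i,h}\phi_{i,h}\phi_{i,h}^\top,\qquad\hat\theta_{k,h}=(\Sigma^r_{k,h})^{-1}\sum_{i<k}w_{i,h}\phi_{i,h}\tilde r_{i,h}.$$
The width is $v_{k,h}=\|\phi\|_{(\Sigma^r_{k,h})^{-1}}$ and the weight is $w_{k,h}=\min\{1,\alpha/v_{k,h}\}$.

**Rare Updates.** Start from $\hat Q_{0,h}=H$ and $\check Q_{0,h}=-H$. Episode $k$ is an *update* if $k=1$, or if one of the $2H$ determinants $\det\Sigma^P_{k,h},\det\Sigma^r_{k,h}$ has doubled since the last update. At an update the algorithm sets, for $h=H,\dots,1$,
$$\begin{aligned}
\hat Q_{k,h}&=\min\big\{[\hat r_{k,h}+\hat{\mathbb P}_{k,h}\hat V_{k,h+1}+\beta^rv_{k,h}+\beta u_{k,h}]_{[-H,H]},\ \hat Q_{k-1,h}\big\},\\
\check Q_{k,h}&=\max\big\{[\hat r_{k,h}+\hat{\mathbb P}_{k,h}\check V_{k,h+1}-\beta^rv_{k,h}-\hat\beta u_{k,h}]_{[-H,H]},\ \check Q_{k-1,h}\big\}.
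\end{aligned}\tag{2}$$
In other episodes both functions stay unchanged. The values are $\hat V_{k,h}=\max_a\hat Q_{k,h}(\cdot,a)$ and $\check V_{k,h}=\max_a\check Q_{k,h}(\cdot,a)$, and both are zero at step $H+1$. The policy $\pi_k$ is greedy for $\hat Q_k$, with ties broken by a fixed rule.

## 4 Analysis

We first state the guarantee and compare it with the original, and then prove it in full.

### 4.1 Main Results

For $\delta\in(0,1)$, put
$$L=\log(4K/\delta),\qquad\Lambda=400L\log(2dHL),\qquad t=d^3H\Lambda.$$
Take $\alpha=(\sqrt d+1)/C$, with $\alpha=\infty$ if $C=0$. Take any $\tilde\beta\ge0$, and
$$\beta^r=5\sqrt{dL},\qquad\hat\beta=2\sqrt t,\qquad\beta=\min\Big\{\hat\beta,\ 11\sqrt{d\Lambda}+\frac{2\Lambda}{d^3H^2}\Big\}.\tag{3}$$

**Theorem 4.1.** *For every linear MDP with corruption level at most $C$, with probability at least $1-\delta$, DW-LSVI-UCB with these parameters satisfies*
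$$\mathrm{Reg}_K=O\left(\Big(\frac{d^2H^4\Lambda+dH^4\Lambda^{4/3}}{\Delta}+CdH\sqrt L+d^{7.5}H^5\Lambda\Big)\,\iota\right),$$
*where $\iota=\log(4dH^2L(1+C)/\Delta)$ and the implied constant is absolute.*

**Remark 4.1.** Let $L_0=\log_+(K/\delta)$ and $\ell_0=\log_+(L_0/\Delta)$, and let $\widetilde O$ hide logarithms of $d$, $H$ and $C$. The bound in Theorem 4.1 of Zhao et al. (2025) is
$$\widetilde O\Big(\frac{d^2H^4L_0^2\ell_0^2}{\Delta}+CdH^2\sqrt{L_0}\,\ell_0^2+d^{7.5}H^6L_0\ell_0^2+d^4H^9+\sqrt{d^{13.5}H^{14}+Cd^6H^7}\,L_0\ell_0\Big),$$
with failure probability $((K+6)H\lceil\log(H/\Delta)\rceil+\log K)\delta$. Since $L\le3L_0$ and $\Delta\le2H$, we have $\iota=\widetilde O(\ell_0)$, $\Lambda=\widetilde O(L_0\ell_0)$ and $\Lambda^{4/3}=\widetilde O(L_0^2)$. Our three terms are therefore dominated by their first three, and their theorem follows.

**Remark 4.2.** Our $\lambda^r,\lambda^P,\alpha$ and the order of $\beta^r$ are those of the original theorem. Its transition radii are deferred to an appendix that was not available to us, so (3) supplies explicit values. Up to logarithms, $\hat\beta$ is within the order $Hd^{3/2}$ stated in the original main text, and $\beta$ has order $\sqrt d$, as in LSVI-UCB++.

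The theorem uses $C$ only as an upper bound, so the original corollary follows too.

**Corollary 4.1.** *If the algorithm is tuned with some $\hat C\ge C$, then Theorem 4.1 holds with $\hat C$ in place of $C$.*

### 4.2 Proof

Both regressions have the following form. There are vectors $x_k$ with $\|x_k\|_2^2\le\lambda$, and $\Sigma_k=\lambda I+\sum_{i<k}x_ix_i^\top$. For transitions $x_k=\phi_{k,h}/\hat\sigma_{k,h}$, and for rewards $x_k=\sqrt{w_{k,h}}\,\phi_{k,h}$. The potentials $p_k=\|x_k\|^2_{\Sigma_k^{-1}}$ are at most $1$. The determinant lemma and the AM–GM inequality give
$$\sum_{i\le m}\log(1+p_i)=\log\det(\Sigma_{m+1}/\lambda)\le d\log(1+m/d).\tag{4}$$
For $m<K$ this is at most $d\log K\le dL$.

Let $(\mathcal G_k)$ be a filtration such that $x_k$ is $\mathcal G_k$-measurable. Let $\eta_k$ be $\mathcal G_{k+1}$-measurable with $\mathbb E[\eta_k|\mathcal G_k]=0$. Put $S_k=\sum_{i<k}\eta_ix_i$ and $N_k=\|S_k\|_{\Sigma_k^{-1}}$. If the $\eta_k$ are conditionally $R$-sub-Gaussian, Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) states that, with probability at least $1-e^{-\tau}$, for all $k\le K$,
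$$N_k^2\le R^2\big(\log\det(\Sigma_k/\lambda)+2\tau\big)\le R^2(dL+2\tau).\tag{5}$$
In our applications $h$ is fixed and $\mathcal G_k$ is the full history up to the choice of $a_{k,h}$.

**Confidence Bounds.** We start with the rewards.

**Lemma 4.1.** *With probability at least $1-He^{-L}$, we have $\|\hat\theta_{k,h}-\theta_h\|_{\Sigma^r_{k,h}}\le\beta^r$ for all $k,h$.*

*Proof.* Dropping $h$,
$$\Sigma^r_k(\hat\theta_k-\theta)=\sum_{i<k}w_i\varepsilon_i\phi_i+\sum_{i<k}w_ic_i\phi_i-\theta.$$
Take $(\Sigma^r_k)^{-1}$-norms. The first sum contributes at most $\sqrt{3dL}$, by (5) with $\tau=L$. The second contributes at most $\sum_i|c_i|w_iv_i\le\sqrt d+1$, because $w_iv_i\le\alpha$. The last term contributes at most $1$. ∎

For the transitions we need a version of (5) that benefits from small variances.

**Lemma 4.2.** *Suppose that $|\eta_i|\le4$ and $|\eta_i|\sqrt{p_i}\le\kappa$ for all $i$. Fix $\nu,\tau>0$ and let $b=4\sqrt{dL}+2\sqrt{\nu\tau}+2\kappa\tau$. With probability at least $1-e^{-\tau}$, we have $N_k\le b$ for every $k\le K$ such that $\mathbb E[\eta_i^2|\mathcal G_i]\le\nu$ for all $i<k$.*

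*Proof.* Let $y_i=x_i^\top\Sigma_i^{-1}S_i$, so that $|y_i|\le\sqrt{p_i}N_i$. By the Sherman–Morrison formula,
$$N_{i+1}^2-N_i^2=\frac{2\eta_iy_i-y_i^2}{1+p_i}+\frac{\eta_i^2p_i}{1+p_i}.$$
Since $p/(1+p)\le\log(1+p)$, the second fractions sum to at most $16dL$ over $i<K$.

Let $\xi_i$ equal the first fraction if $N_i\le b$ and $\mathbb E[\eta_i^2|\mathcal G_i]\le\nu$, and let $\xi_i=0$ otherwise. Put $\omega=4\nu+2\kappa b$. In the former case $|2\eta_iy_i|\le\omega$, so the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E[e^{\xi_i/\omega}|\mathcal G_i]\le\exp\Big(\frac{4\nu y_i^2}{\omega^2(1+p_i)^2}-\frac{y_i^2}{\omega(1+p_i)}\Big)\le1.$$
By Ville's inequality, with probability at least $1-e^{-\tau}$ all partial sums of the $\xi_i$ are at most $\omega\tau$. As long as the variance condition holds, induction on $k$ then gives $N_k^2\le16dL+4\nu\tau+2\kappa\tau b\le b^2$. ∎

Next we define a class that will contain the value estimates. By (4), there are at most $1+2dH\log_2K\le3dHL$ updates. Let $J=\lfloor3dHL\rfloor$, and let $\mathcal V$ consist of the functions
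$$\max_a\min_{j\le J}\big[z_j^\top\phi+\|M_j\phi\|_2+\|M_j'\phi\|_2\big]_{[-H,H]}\quad\text{and}\quad\max_a\max_{j\le J}\big[z_j^\top\phi-\|M_j\phi\|_2-\|M_j'\phi\|_2\big]_{[-H,H]}.$$
Here $\phi=\phi(\cdot,a)$, and all entries of $z_j\in\mathbb R^d$ and $M_j,M_j'\in\mathbb R^{d\times d}$ lie in $[-t^2,t^2]$.

**Lemma 4.3.** *With probability at least $1-4He^{-L}$, for all $k,h$ and all $f\in\mathcal V$, the error $\|(\hat\mu_{k,h}-\mu_h)f\|_{\Sigma^P_{k,h}}$ is at most $\hat\beta$. On the same event it is at most $\beta$ whenever*
$$\big[\mathbb P_h(f-V^*_{h+1})^2\big](s_{i,h},a_{i,h})\le\frac{8\hat\sigma_{i,h}^2}{d^3H}\quad\text{for all }i<k.\tag{6}$$

*Proof.* Fix $h$. For a bounded function $f$, let $N_k(f)$ denote $N_k$ for the noise
$$\eta_i=\big(f(s_{i,h+1})-[\mathbb P_hf](s_{i,h},a_{i,h})\big)/\hat\sigma_{i,h}.$$
This is a seminorm in $f$, and $N_k(f)\le2K\|f\|_\infty$. Since $\hat\sigma_{i,h}\ge H$, Hoeffding's lemma shows that (5) applies to any fixed $f$ with $R=\|f\|_\infty/H$. Also $\Sigma^P_{k,h}(\hat\mu_{k,h}-\mu_h)f=S_k-H^{-2}\mu_hf$, so for $f\in\mathcal V$ the error is at most $N_k(f)+\sqrt d$.

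A member of $\mathcal V$ has at most $9d^3HL$ parameters. Rounding them toward zero to multiples of $\zeta/(3d)$ changes the function by at most $\zeta$. This gives a $1/t$-net $\mathcal V'\subset\mathcal V$ and a $1/(tK)$-net $\mathcal V''\subset\mathcal V$, with at most $t^4$ and $t^4K$ values per parameter, respectively. Since $\log t\le10\log(2dHL)$,
$$L+\log|\mathcal V'|\le t,\qquad L+\log|\mathcal V''|\le t+tL\le t^2/3.$$
For each $g\in\mathcal V''$, fix $g'\in\mathcal V'$ with $\|g-g'\|_\infty\le1/t$. Apply (5) with $\tau=L$, $t$ and $t^2/3$, and take union bounds over the nets. Outside an event of probability $3e^{-L}$, for all $k$ and $g$,
$$N_k(V^*_{h+1})\le\sqrt{3dL},\qquad N_k(g')\le\sqrt{3t},\qquad N_k(g-g')\le1.$$

By (1), the noise of $g'-V^*_{h+1}$ satisfies $|\eta_i|\le4$ and $|\eta_i|\sqrt{p_i}\le4Hu_{i,h}/\hat\sigma_{i,h}^2\le d^{-6}H^{-3}$. Apply Lemma 4.2 to every $g'\in\mathcal V'$, with $\tau=t$ and $\nu=25/(d^3H)$. Outside a further event of probability $e^{-L}$, whenever the variance condition holds,
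$$N_k(g'-V^*_{h+1})\le4\sqrt{dL}+10\sqrt\Lambda+2\Lambda/(d^3H^2).$$

Now take $f\in\mathcal V$ and choose $g\in\mathcal V''$ within $1/(tK)$ of it. Then $\|f-g'\|_\infty\le2/t$ and $N_k(f-g')\le2$. So the error is at most $\sqrt d+2+\sqrt{3t}\le\hat\beta$.

If (6) holds, the noise of $g'-V^*_{h+1}$ has conditional variance at most $16/(d^3H)+8/t^2\le\nu$ for all $i<k$. The error is then also at most
$$\sqrt d+2+N_k(V^*_{h+1})+N_k(g'-V^*_{h+1})\le11\sqrt{d\Lambda}+2\Lambda/(d^3H^2).\qquad∎$$

Let $\mathcal E$ be the event on which the conclusions of Lemmas 4.1 and 4.3 hold. The next two lemmas are deterministic consequences of $\mathcal E$.

**Lemma 4.4.** *On $\mathcal E$, for all $k,h$, we have $\check Q_{k,h}\le Q_h^*\le\hat Q_{k,h}$ and*
$$\|(\hat\mu_{k,h}-\mu_h)\hat V_{k,h+1}\|_{\Sigma^P_{k,h}}\le\beta,\qquad\|(\hat\mu_{k,h}-\mu_h)\check V_{k,h+1}\|_{\Sigma^P_{k,h}}\le\hat\beta,\tag{7}$$
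$$\tfrac12\,\mathbb P_hW_{k,h+1}\le\frac{D_{k,h}}{d^3H^2}\le4\,\mathbb P_hW_{k,h+1}+16\hat\beta u_{k,h}.\tag{8}$$

*Proof.* We use induction on increasing $k$ and, within an episode, on decreasing $h$.

First, $\hat V_{k,h+1}$ and $\check V_{k,h+1}$ belong to $\mathcal V$. This is clear for $h=H$. For $h<H$, (2) gives them the required form, with one piece per update, repeated if necessary. By Lemma 4.1 and the earlier cases of (7), their vectors have norm at most $1+\beta^r+H\sqrt d+H\hat\beta\le t^2$. Their matrices are $\beta^r(\Sigma^r)^{-1/2}$, $\beta(\Sigma^P)^{-1/2}$ or $\hat\beta(\Sigma^P)^{-1/2}$, of operator norm at most $H\hat\beta\le t^2$.

For $i<k$, monotonicity and the induction hypothesis give $0\le\hat V_{k,h+1}-V^*_{h+1}\le W_{i,h+1}\le2H$. By (8) for episode $i$ and by (1),
$$\mathbb P_h(\hat V_{k,h+1}-V^*_{h+1})^2\le2H\,\mathbb P_hW_{i,h+1}\le\frac{4D_{i,h}}{d^3H}\le\frac{8\hat\sigma_{i,h}^2}{d^3H}.$$
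Thus Lemma 4.3 gives (7). It follows that $|(\hat{\mathbb P}_{k,h}-\mathbb P_h)W_{k,h+1}|\le2\hat\beta u_{k,h}$. Together with $0\le W_{k,h+1}\le2H$, this gives (8).

Finally, by (7) and Lemma 4.1, the optimistic expression in (2) is at least $r_h+\mathbb P_h\hat V_{k,h+1}\ge Q_h^*$ before truncation. Likewise the pessimistic expression is at most $Q_h^*$. Both inequalities survive truncation and comparison with the previous estimates. ∎

**A Pointwise Recursion.** Set $\gamma=\Delta/(24H)$ and
$$A=324\Big(\frac{H^2\beta^2}{\gamma}+d^3H^3\beta\hat\beta+d^6H^4\beta\Big),\qquad B=\frac{81(\beta^r)^2}{\gamma}+\frac{9\beta^r}{\alpha}.$$
Let $p_{k,h}=u_{k,h}^2/\hat\sigma_{k,h}^2$ and $q_{k,h}=w_{k,h}v_{k,h}^2$. At the visited pair, these are the potentials of the two regressions. Define a clipped cost and its value under $\pi_k$:
$$X_{k,h}=\min\big\{4H,\ (Ap_{k,h}-\gamma)_++(Bq_{k,h}-\gamma)_+\big\},\qquad U_{k,h}(s)=\mathbb E^{\pi_k}\Big[\sum_{j=h}^HX_{k,j}(s_j,a_j)\,\Big|\,s_h=s\Big].$$

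**Lemma 4.5.** *On $\mathcal E$, we have $V_h^*-V_h^{\pi_k}\le6U_{k,h}$ for all $k,h$.*

*Proof.* Let $j\le k$ be the latest update. For either regression, the eigenvalues of $\Sigma_j^{-1/2}\Sigma_k\Sigma_j^{-1/2}$ are at least $1$ and have product at most $2$. So the widths at episode $j$ are at most $\sqrt2$ times those at episode $k$.

We now drop the index $k$. Before truncation, the optimistic expression in (2) is at least $Q_h^*\ge-H$, so truncation cannot raise it. Similarly, truncation cannot lower the pessimistic one. Lemma 4.1 and (7) at episode $j$, with $2\sqrt2\le3$, therefore give
$$\hat Q_h\le r_h+\mathbb P_h\hat V_{h+1}+3(\beta^rv_h+\beta u_h),\qquad\check Q_h\ge r_h+\mathbb P_h\check V_{h+1}-3(\beta^rv_h+\hat\beta u_h).$$
Let $\rho=\beta/\hat\beta\le1$ and
$$Z_h=\hat V_h-V_h^\pi+\rho W_h.$$
By Lemma 4.4, $0\le\rho W_h\le Z_h\le4H$ and $V_h^*-V_h^\pi\le Z_h$. Fix $s$ and evaluate all functions at $s$ or at $(s,\pi_h(s))$. There $\hat V_h=\hat Q_h$ and $\check V_h\ge\check Q_h$, so
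$$Z_h\le\mathbb P_hZ_{h+1}+y+y',\qquad\text{where }y=9\beta u_h,\quad y'=9\beta^rv_h.$$

By (1), (8) and the definition of $w_h$,
$$\hat\sigma_h^2\le4H^2+4d^3H^2\rho^{-1}\mathbb P_hZ_{h+1}+(16d^3H^2\hat\beta+4d^6H^4)u_h,\qquad 1/w_h\le1+v_h/\alpha.$$
Comparing coefficients with $A$ and $B$, we get
$$y^2=81\beta^2\hat\sigma_h^2p_h\le Ap_h\big(\gamma+\tfrac1H\mathbb P_hZ_{h+1}+y\big),\qquad y'^2=81(\beta^r)^2q_h/w_h\le Bq_h(\gamma+y').$$
For nonnegative numbers, $y^2\le a(b+y)$ implies $y\le a+b$. Hence
$$y+y'\le Ap_h+Bq_h+2\gamma+\tfrac1H\mathbb P_hZ_{h+1}.$$
Since also $Z_h\le4H$, we obtain
$$Z_h\le\big(1+\tfrac1H\big)\mathbb P_hZ_{h+1}+X_h+4\gamma.\tag{9}$$
Unrolling (9), with $Z_{H+1}=0$ and $(1+1/H)^H\le3$, yields
$$V_h^*-V_h^\pi\le Z_h\le3U_h+\Delta/2.$$

We finish by backward induction on $h$. If $\pi_h(s)$ is sub-optimal, then $V_h^*-V_h^\pi\ge\Delta$ at $s$, and the last display gives the claim. If $\pi_h(s)$ is optimal, then
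$$V_h^*-V_h^\pi=\mathbb P_h(V^*_{h+1}-V^\pi_{h+1})\le6\,\mathbb P_hU_{h+1}\le6U_h.\qquad∎$$

**Summing the Potentials.** The total clipped cost has a deterministic bound.

**Lemma 4.6.** *In the setting of (4), if $a\ge\gamma>0$, then $\sum_k(ap_k-\gamma)_+\le2da\log(2a/\gamma)$.*

*Proof.* Suppose that $m$ terms are positive. Deleting all other vectors from the sequence can only increase these $m$ potentials. Since $p\le2\log(1+p)$ on $[0,1]$, (4) bounds the sum by $2da\log(1+m/d)-m\gamma$. Now use $\log(1+x)\le\log z+x/z$, valid for $z\ge1$, with $x=m/d$ and $z=2a/\gamma$. ∎

*Proof of Theorem 4.1.* If $K<2H$, the regret is at most $4H^2$. So assume $K\ge2H$.

Let $Y_k=\sum_hX_{k,h}(s_{k,h},a_{k,h})\in[0,4H^2]$. Given the earlier episodes and $s_{k,1}$, its mean is $U_{k,1}(s_{k,1})$. Because $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_k\frac{U_{k,1}(s_{k,1})-2Y_k}{8H^2}\Big)\le1.$$
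Thus $\sum_kU_{k,1}(s_{k,1})\le2\sum_kY_k+8H^2L$ with probability at least $1-e^{-L}$. This event and $\mathcal E$ hold together with probability at least $1-(5H+1)\delta/(4K)\ge1-\delta$. Since $A,B\ge1\ge\gamma$, Lemmas 4.5 and 4.6 then give
$$\mathrm{Reg}_K\le24dH\Big(A\log\frac{2A}\gamma+B\log\frac{2B}\gamma\Big)+48H^2L.$$
Both logarithms are $O(\iota)$, and
$$dH(A+B)=O\Big(\frac{dH^4\beta^2+d^2H^2L}{\Delta}+CdH\sqrt L+d^4H^4\beta\hat\beta+d^7H^5\beta\Big).\tag{10}$$
By (3), $\beta\hat\beta\le4d^3H\Lambda$ and $\beta\le13\sqrt d\,\Lambda$. Using $\min\{x,y\}\le x^{2/3}y^{1/3}$, we also have
$$\beta^2=O\Big(d\Lambda+\min\Big\{d^3H\Lambda,\ \frac{\Lambda^2}{d^6H^4}\Big\}\Big)=O\big(d\Lambda+\Lambda^{4/3}\big).$$
Substituting these three bounds into (10) proves the theorem. ∎

**Discussions on the Dependence on $K$.** Zhao et al. (2025) ask whether their $\log^2K$ can be reduced to $\log K$. Using $\beta\le\hat\beta$ in (10) replaces the leading term of Theorem 4.1 by $d^4H^5\Lambda\iota/\Delta$, for the same parameters. With all other quantities fixed, the regret is thus $O(\log K\,(\log\log K)^2)$. This answers the question up to iterated logarithms, at the price of a larger polynomial in $d$ and $H$.

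## 5 Conclusion

We have derived the regret guarantee of DW-LSVI-UCB from confidence bounds, the recursion (9), and one clipped potential bound. The recursion absorbs the dependence of the weights on future uncertainty at each state, so no sum of variances has to be controlled. The argument uses the floor $\hat\sigma_{k,h}\ge H$ that is part of DW-LSVI-UCB. We leave open whether an equally short argument gives the $H^3$ dependence that Zhang, Zheng, and Xue (2026) obtain with a smaller floor.
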